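\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\polar}{\operatorname{polar}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{Margin Convergence of Muon Beyond the Square Root Rate\\ on Transformers for Next-Token Prediction}
\author{Claude}
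\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon is known to approach the spectral maximum margin at the rate $O(\log t/\sqrt t)$, both in linear classification and in the two phase training of a one-layer Transformer for next-token prediction (NTP).
We prove that the same algorithm converges faster.
With square root step sizes and no additional assumptions, the margin gap is $O(1/\sqrt t)$, and we determine the excess loss up to a constant factor.
For every dataset satisfying these assumptions, a more slowly decaying schedule gives a polynomially smaller bound.
If the maximum margin problem is strictly complementary, the gap is $O((1+\sum_{s<t}\eta_s^3)/\sum_{s<t}\eta_s)$, with cubes in place of the squared step sizes in earlier bounds.
This gives $O(t^{-2/3}\log t)$ for cube root decay and $O(t^{-2/3})$ when the number of iterations is known in advance.
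An explicit dataset with five tokens gives a matching lower bound for every momentum parameter.
The upper bounds also hold for linear multiclass classification.
\end{abstract}

\section{Introduction}
Transformers \citep{vaswani} trained for next-token prediction underlie current language models, and Muon \citep{jordan} is increasingly used to train their weight matrices.
With exact orthogonalization, its update for a loss $E$ is
\begin{equation}\label{eq:muon}
  M_t=\beta M_{t-1}+(1-\beta)\nabla E(W_t),\qquad W_{t+1}=W_t-\eta_t\polar(M_t),
\end{equation}
where $\beta\in[0,1)$ and $\polar(M)$ is obtained from $M$ by replacing each nonzero singular value by one.

\citet{wu} analyzed this update in a one-layer Transformer that is trained in two phases.
Their main theorem concerns the phase in which attention is learned.
For $\eta_t=\eta_0(t+1)^{-1/2}$, it bounds the excess loss by $C_1t^{C_2}e^{-C_3\sqrt t}$ and the normalized spectral margin gap by $O((1+\log t)/\sqrt t)$.
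\citet{fan} had obtained the same margin rate for linear classifiers, and we know of no faster rate for Muon in either setting.
Both proofs lose a term of order $\eta_t^2$ at each step, which makes square root decay the best power law schedule for their bounds.
This leaves a question about the algorithm itself:
\begin{center}
\textit{How fast does Muon maximize the margin, and which step sizes achieve that speed?}
\end{center}

Near a rank deficient gradient, the polar factor can jump by a constant amount at every iteration, so second order terms of size $\eta_t^2$ do occur.
We show that these terms do not accumulate.
The jumps are almost parallel to one face of the spectral norm ball, and movement along that face is corrected by later steps.

\paragraph{Contributions.}
We keep the model and the algorithm of \citet{wu}.
\begin{itemize}
  \item Under their data assumptions, we remove the factor $t^{C_2}$ from the loss bound and the logarithm from the margin bound.
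  We also show that a suitable decay exponent $\alpha<1/2$ always gives a margin rate polynomially faster than $t^{-1/2}$ (Theorem \ref{thm:general}).
  \item Under strict complementarity, we bound the margin gap in terms of the sum of the cubed step sizes.
  The resulting rate is $t^{-2/3}$, with one extra logarithm if the number of iterations is not known in advance (Theorem \ref{thm:cubic}).
  \item We give an NTP dataset on which this bound is attained up to constants, for every $\beta$ and for a class of schedules that contains all sufficiently small constant and power law step sizes (Theorem \ref{thm:lower}).
  On this dataset, the best decay exponent is exactly $1/3$.
\end{itemize}

\section{Preliminaries}
\paragraph{Notations.}
We write $\ip{A}{B}=\operatorname{Tr}(A^\top B)$, and $\norm{\cdot}_F$, $\norm{\cdot}_\op$, $\norm{\cdot}_*$ are the Frobenius, spectral, and nuclear norms.
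We set $\polar(0)=0$, so $\ip{M}{\polar(M)}=\norm{M}_*$ for all $M$.
The vectors $e_y$ form the standard basis, $u_+:=\max\{u,0\}$, and $\KL(\pi\Vert p):=\sum_i\pi_i\log(\pi_i/p_i)$.

\paragraph{Next-token prediction.}
The vocabulary $\V\subset\R^d$ consists of $K\ge2$ orthonormal vectors, indexed by $[K]$.
Sample $n\in[N]$ consists of a context $X^{(n)}$, whose last token $q_n$ is the query, and the index $y_n$ of the next token.
Each nonempty proper prefix of a training context is also a sample, labeled by the token that follows it.
Every token occurs as a context of length one, and the labels of these contexts define a bijection $h:\V\to[K]$.

\paragraph{Architecture and loss.}
Given an output-value matrix $W^\ov\in\R^{K\times d}$ and a key-query matrix $W\in\R^{d\times d}$, a context $X$ with query $q$ is mapped to
\[
  \softmax\bigl(W^\ov X\softmax(X^\top Wq)\bigr).
\]
The loss $\mathcal L(W^\ov,W)$ is the average cross entropy over the $N$ samples.

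\paragraph{Algorithm.}
Phase I applies $T$ Muon steps to $W^\ov$, starting from zero.
It uses the $K$ contexts of length one and step sizes $\eta^\ov(s+1)^{-1/2}$, whose sum we denote by $\Delta_T$.
By \citet[Lemma B.1]{wu}, its output and final loss are
\begin{equation}\label{eq:phase1}
  W^\ov_Tx=\Delta_T(e_{h(x)}-\mathbf 1/K)\quad(x\in\V),\qquad \ell_T^\star=\log\bigl(1+(K-1)e^{-\Delta_T}\bigr).
\end{equation}
Their preprocessing threshold is $\bar T:=(2N(K-1)\log K/\eta^\ov)^2$, and $T>\bar T$ implies $\Delta_T\ge2N(K-1)\log K$.

Phase II, the main phase, runs \eqref{eq:muon} from $W_0=M_{-1}=0$ on the excess loss
\[
  E(W):=\mathcal L(W_T^\ov,W)-\ell_T^\star.
\]
We call a positive schedule \emph{admissible} if $\eta_t$ is nonincreasing and $(t+1)\eta_t$ is nondecreasing.
This includes $\eta_t=\eta_0(t+1)^{-\alpha}$ for all $\alpha\in[0,1]$.
Let
\[
  S_t:=\sum_{s<t}\eta_s,\qquad Q_t:=\sum_{s<t}\eta_s^2,\qquad R_t:=\sum_{s<t}\eta_s^3.
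\]

\section{Main Results}
We begin with the data assumptions and the geometry of the margin problem.
The upper bounds come next, followed by the lower bound and the extensions.

Let $x_n^\star:=h^{-1}(y_n)$ be the correct token of sample $n$, and let $c_{n,x}$ count the occurrences of $x$ in $X^{(n)}$.
Let $\I$ be the set of pairs $i=(n,x)$ with $c_{n,x}>0$ and $x\ne x_n^\star$, and put $A_i:=(x_n^\star-x)q_n^\top$.
We exclude the trivial case $\I=\varnothing$.
The following three assumptions are those of \citet{wu}.

\begin{assumption}\label{ass:1}
$c_{n,x_n^\star}\ge1$ for all $n\in[N]$.
\end{assumption}
\begin{assumption}\label{ass:2}
$c_{n,x_n^\star}\ge c_{n,x}$ for all $(n,x)\in\I$.
\end{assumption}
\begin{assumption}\label{ass:3}
Some matrix $W$ satisfies $\ip{A_i}{W}\ge1$ for all $i\in\I$.
\end{assumption}

\subsection{Margin Problem: Error Bound Exponents}
Let $\Sigma$ be the probability simplex on $\I$, and write $A(p):=\sum_ip_iA_i$.
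The margin of $W$ is $\rho(W):=\min_i\ip{A_i}{W}$.
By the minimax theorem, the spectral maximum margin satisfies
\begin{equation}\label{eq:duality}
  \gamma:=\max_{\norm V_\op\le1}\rho(V)=\min_{p\in\Sigma}\norm{A(p)}_*>0.
\end{equation}
For $W_t\ne0$, let $\gap_t:=\gamma-\rho(W_t/\norm{W_t}_\op)\ge0$.

Call a maximizer $V^\star$ in \eqref{eq:duality} \emph{optimal}.
Its \emph{unit part} $J$ is obtained by keeping the singular values equal to one and replacing all others by zero.
We say that the data have \emph{exponent} $\vartheta\in(0,1]$ if there are an optimal $V^\star$ with unit part $J$ and a constant $C$ such that
\begin{equation}\label{eq:errorbound}
  \ip{J}{J-V}\le C(\gamma-\rho(V))^\vartheta\qquad\text{whenever }\norm V_\op\le1.
\end{equation}
The data are \emph{strictly complementary} if $\rank A(p^\star)=\rank J$ for some optimal $V^\star$ and some minimizer $p^\star$ in \eqref{eq:duality}.
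This is the usual condition from semidefinite programming, written for the norm constraint.

\begin{lemma}\label{lem:exponent}
Under Assumption \ref{ass:3}, the data have exponent $2^{2-K}$.
Strictly complementary data have exponent $1$.
The data are strictly complementary whenever some optimal matrix has a simple largest singular value.
\end{lemma}

Thus \eqref{eq:errorbound} places no further restriction on the data.
The solutions of \eqref{eq:duality} need not be unique.

\subsection{Main Phase: Faster Spectral Margin Convergence}
\begin{theorem}\label{thm:general}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold, and fix $\beta\in[0,1)$ and $T>\bar T$.
Let $\vartheta$ be an exponent of the data, and put
\[
  \alpha_\vartheta:=\frac{2-\vartheta}{4-\vartheta}\in\Bigl[\frac13,\frac12\Bigr).
\]
There is $\bar\eta_T>0$ such that the following hold for $\eta_t=\eta_0(t+1)^{-\alpha}$ with $0<\alpha<1$ and $0<\eta_0\le\bar\eta_T$.
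The constants $c,C>0$ do not depend on $t$.

\textbf{\textup{(i) Training loss.}}
If $\alpha>\alpha_\vartheta$, then for all $t\ge0$,
\[
  ce^{-\gamma S_t}\le E(W_t)\le Ce^{-\gamma S_t},\qquad \gamma S_t-C\le\rho(W_t)\le\gamma S_t.
\]

\textbf{\textup{(ii) Normalized spectral margin.}}
For all sufficiently large $t$, we have $W_t\ne0$ and
\[
  \gap_t\le C\begin{cases}
    t^{-(1-\alpha)}, & \alpha>\alpha_\vartheta,\\
    t^{-2/(4-\vartheta)}(\log t)^{2/(2-\vartheta)}, & \alpha=\alpha_\vartheta,\\
    t^{-2\alpha/(2-\vartheta)}, & \alpha<\alpha_\vartheta.
  \end{cases}
\]
\end{theorem}

Since $\alpha_\vartheta<1/2$, the square root schedule always gives
\[
  E(W_t)=\Theta\bigl(e^{-2\gamma\eta_0\sqrt t}\bigr),\qquad \gap_t=O(1/\sqrt t).
\]
This sharpens both parts of Theorem 2 of \citet{wu}.
Every $\alpha\in[\alpha_\vartheta,1/2)$ gives a polynomially faster margin rate.
By Lemma \ref{lem:exponent}, such an $\alpha$ can be chosen from the vocabulary size alone.

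For exponent one, the bound is uniform over schedules.

\begin{theorem}\label{thm:cubic}
In the setting of Theorem \ref{thm:general}, suppose that the data have exponent $1$, as is the case under strict complementarity.
There are $\bar\eta_T,C>0$, depending only on the data, $\Delta_T$, and $\beta$, such that every admissible schedule with $\eta_0\le\bar\eta_T$ satisfies $E(W_t)\le Ce^{-\gamma S_t+CR_t}$ for all $t$, and
\begin{equation}\label{eq:cubic}
  \gap_t\le C\,\frac{1+R_t}{S_t}\qquad\text{whenever }W_t\ne0.
\end{equation}
\end{theorem}

The schedule $\eta_t=\eta_0(t+1)^{-1/3}$ therefore gives $\gap_t=O(t^{-2/3}\log t)$.
If the number $t$ of iterations is fixed in advance, the constant step size $\bar\eta_Tt^{-1/3}$ gives $\gap_t=O(t^{-2/3})$.

\begin{remark}
The constants involve the constant in \eqref{eq:errorbound} and condition numbers of the data that we do not estimate.
Our comparisons of schedules concern the order in $t$.
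For large $K$, the improvement guaranteed by $\vartheta=2^{2-K}$ alone is small, and we do not prove the rate $t^{-2/3}$ for every dataset.
\end{remark}

\subsection{Lower Bound: Optimality of Cube Root Decay}
Take $K=5$, and let the five samples of length one prescribe the successors $x_1\mapsto x_2\mapsto x_3\mapsto x_1$ and $x_4\mapsto x_5\mapsto x_4$.
Add the following five pairs of a context and its next token:
\begin{equation}\label{eq:dataset}
  \begin{gathered}
  ([x_1,x_2],x_3),\qquad([x_2,x_3],x_1),\qquad([x_4,x_5],x_4),\\
  ([x_1,x_2,x_3],x_2),\qquad([x_1,x_2,x_3,x_2],x_3).
  \end{gathered}
\end{equation}

\begin{theorem}\label{thm:lower}
This dataset satisfies Assumptions \ref{ass:1}--\ref{ass:3} and is strictly complementary.
For every $\beta\in[0,1)$ and $T>\bar T$, there are $\bar\eta_T,c>0$ such that every admissible schedule with $\eta_0\le\bar\eta_T$ satisfies $W_t\ne0$ and
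\[
  \gap_t\ge c\min\Bigl\{1,\frac{1+R_t}{S_t}\Bigr\}\ge c\,t^{-2/3}\qquad\text{for all }t\ge1.
\]
\end{theorem}

On this dataset, Theorems \ref{thm:cubic} and \ref{thm:lower} determine the gap up to constants for each such schedule.
For power laws it is $\Theta(t^{-2\alpha})$ if $\alpha<1/3$, $\Theta(t^{-2/3}\log t)$ if $\alpha=1/3$, and $\Theta(t^{-(1-\alpha)})$ if $1/3<\alpha<1$.
In particular, the bound $O(1/\sqrt t)$ for square root decay cannot be improved, and cube root decay is strictly faster.

\paragraph{Prediction on Unseen Contexts.}
Consider an unseen context of length $L$ that contains its correct token.
Suppose that chains of training constraints with the same query lead from this token to each other token in the context.
The proof of Theorem 3 of \citet{wu} shows that, when $\rho(W_t)>0$, the right next token has probability at least $e^{-\ell_T^\star}-\frac12\Delta_T(L-1)e^{-\rho(W_t)}$.
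For $\alpha>\alpha_\vartheta$, Theorem \ref{thm:general}(i) makes the error term $O(Le^{-\gamma S_t})$.

\paragraph{Extensions to Arbitrary Convergent Runs and Linear Classifiers.}
For power law schedules, Assumption \ref{ass:2}, long preprocessing, and a small initial step size are needed only to ensure that the excess loss tends to zero.

\begin{corollary}\label{cor:any}
Let Assumptions \ref{ass:1} and \ref{ass:3} hold, and let $\eta_t=\eta_0(t+1)^{-\alpha}$ with $0<\alpha<1$.
Let $T\ge1$, $\eta_0>0$, and $\beta\in[0,1)$ be arbitrary.
If $E(W_t)\to0$, then conclusions \textup{(i)} and \textup{(ii)} of Theorem \ref{thm:general} hold, and so does \eqref{eq:cubic} if the data have exponent $1$.
The constants may depend on the run.
\end{corollary}

This covers every run to which Theorem 2 of \citet{wu} applies, whether or not their step size threshold exceeds ours.

\begin{corollary}\label{cor:linear}
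Let $E$ be the average cross entropy of a linear classifier $W\in\R^{K\times d}$ on separable samples $(f_n,y_n)$ with $\norm{f_n}_2\le1$.
Define the margin using $A_{(n,y)}:=(e_{y_n}-e_y)f_n^\top$ for $y\ne y_n$.
Then Lemma \ref{lem:exponent}, Theorems \ref{thm:general} and \ref{thm:cubic}, and Corollary \ref{cor:any} hold for \eqref{eq:muon} started from zero, with Assumptions \ref{ass:1} and \ref{ass:2} and the conditions on $T$ omitted.
\end{corollary}

\section{Related Work}
\paragraph{Transformers and NTP.}
\citet{tarzanagh} and \citet{li} relate attention training to hard margin problems.
\citet{huang} study a two stage procedure for NTP with normalized gradient descent.
The closest work to ours is \citet{wu}, from which we take the setting, the description of Phase I, and the loss estimates quoted in Lemma \ref{lem:structure}.

\paragraph{Muon.}
\citet{fan} prove spectral margin convergence for linear multiclass models, and \citet{gronich} treat smooth homogeneous networks.
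\citet{wumansouri} show that a fixed number of Newton--Schulz iterations with a positive stabilization constant leads to the Frobenius maximum margin instead.
Our results concern exact orthogonalization.

\paragraph{Maximum Margin Theory.}
\citet{nacson} obtain the rate $O(\log t/\sqrt t)$ for normalized steepest descent.
\citet{ji} obtain $O(1/t)$ in the Euclidean case by viewing the sample weights as mirror descent iterates, a viewpoint that we also use.
\citet{wang} prove $O(1/t)$ for norms with a strongly convex square.
The spectral norm does not have this property.

\paragraph{Nonsmooth Optimization.}
The proof of Lemma \ref{lem:exponent} is the facial reduction argument of \citet{borwein} and \citet{sturm}, written for the spectral norm ball.
Strict complementarity is also known to accelerate spectral bundle methods \citep{ding}.
Optimizing out the nonsmooth directions is the idea behind the $\mathcal U$-Lagrangian of \citet{lemarechal}, and we carry it out with the entropy projection of \citet{csiszar}.
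The sign pattern argument in Lemma \ref{lem:projection} follows \citet{stewart}.
Comparison with an earlier iterate, used in Lemma \ref{lem:second}, comes from last iterate analysis \citep{shamir}; see \citet{beretta} for recent bounds in fixed dimension.

\textit{In comparison} with the earlier analyses of Muon, ours uses a potential that is unchanged by the main oscillation of the polar factor.
Together with a second moment bound for the dual gap, this is what replaces $\sum_s\eta_s^2$ by $\sum_s\eta_s^3$.

\section{Conclusion and Future Work}
With suitable step sizes, Muon converges in margin polynomially faster than $t^{-1/2}$ on every dataset satisfying the assumptions of \citet{wu}.
On strictly complementary data, the best worst case rate over small admissible schedules is $t^{-2/3}$.
It remains open whether the dependence on $\vartheta<1$ in Theorem \ref{thm:general} is necessary, and whether large or nonmonotone step sizes can beat the lower bound.

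\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs of the main results}
We prove the error bounds first, then the upper bounds, and then the lower bound.
Unless stated otherwise, $c,C>0$ and the implied constants depend only on the data, the choices made in \eqref{eq:errorbound}, $\Delta_T$, and $\beta$.
They remain valid when the threshold $\bar\eta_T\le1$ is decreased.
We use $\norm{A_i}_*\le\sqrt2$ throughout.

\subsection{Error bounds: proof of Lemma \ref{lem:exponent}}
For a partial isometry $J=\sum_ju_jv_j^\top$, define the orthogonal projection
\[
  \Pi_JH:=(I-JJ^\top)H(I-J^\top J).
\]
Let $\norm V_\op\le1$.
Then $\norm{J+\Pi_JV}_\op\le1$, and
\begin{equation}\label{eq:face}
  \norm{V-J-\Pi_JV}_F^2\le\sum_j\bigl(\norm{Vv_j-u_j}_2^2+\norm{V^\top u_j-v_j}_2^2\bigr)\le4\ip{J}{J-V}.
\end{equation}
If $G\ne0$ has smallest positive singular value $\sigma^+(G)$, its singular value decomposition gives
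\begin{equation}\label{eq:exposing}
  \norm G_*-\ip GV\ge\sigma^+(G)\ip{\polar(G)}{\polar(G)-V}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:exponent}]
Write $\epsilon:=\gamma-\rho(V)\in[0,\gamma+\sqrt2]$.
Let $V^\star$ and $p^\star$ solve \eqref{eq:duality}, and put $G:=A(p^\star)$.
Since $\gamma\le\ip G{V^\star}\le\norm G_*=\gamma$, every singular pair of $G$ with positive singular value is a singular pair of $V^\star$ with singular value one.
Hence $1\le\rank G\le\rank J$, which proves the last assertion.
If the ranks agree, then $J=\polar(G)$.
Since $\ip GV\ge\rho(V)$, inequality \eqref{eq:exposing} then gives \eqref{eq:errorbound} with $\vartheta=1$.

For general data, we construct partial isometries $J_0=0,J_1,\ldots$ of strictly increasing rank with
\begin{equation}\label{eq:induction}
  \ip{J_k}{J_k-V}\le C\epsilon^{2^{1-k}}\qquad(\norm V_\op\le1).
\end{equation}
Suppose that $J_k$ has been constructed.
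Put $\Pi_k:=\Pi_{J_k}$ and $\mathcal F_k:=\{J_k+\Pi_kV:\norm V_\op\le1\}$.
By \eqref{eq:face} and \eqref{eq:induction}, every optimal matrix lies in $\mathcal F_k$.
If one of them satisfies $\norm{\Pi_kV^\star}_\op<1$, then its unit part is $J_k$ and we stop.
This cannot happen for $k=0$, because optimal matrices have norm one.

Otherwise, the polyhedron $\{\rho\ge\gamma\}$ misses the relative interior of $\mathcal F_k$.
If a nonempty polyhedron misses the relative interior of a nonempty convex set, the two can be separated by a hyperplane that does not contain the convex set \citep[Theorem 20.2]{rockafellar}.
Our two sets intersect, so the normal $H$ of this hyperplane satisfies $\Pi_kH\ne0$.
With the appropriate sign,
\[
  \ip HW\ge\max_{F\in\mathcal F_k}\ip HF=\ip H{J_k}+\norm{\Pi_kH}_*\qquad\text{whenever }\rho(W)\ge\gamma.
\]
Apply this to $W=V+(\epsilon/\gamma)V^\star$, and then use \eqref{eq:face} and \eqref{eq:induction}:
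\[
  \norm{\Pi_kH}_*-\ip{\Pi_kH}V\le C\epsilon+\ip H{V-J_k-\Pi_kV}\le C\epsilon^{2^{-k}}.
\]
By \eqref{eq:exposing}, the partial isometry $J_{k+1}:=J_k+\polar(\Pi_kH)$ satisfies \eqref{eq:induction} with $k+1$ in place of $k$.

The columns of all $A_i$ lie in a space of dimension $K-1$.
Projecting onto it gives an optimal matrix of rank at most $K-1$.
Thus $k\le\rank J_k\le K-1$, and the construction stops with an exponent $2^{1-k}\ge2^{2-K}$.
As $\epsilon$ is bounded, every smaller positive exponent is valid too.
\end{proof}

\subsection{Main phase: proofs of Theorems \ref{thm:general} and \ref{thm:cubic}}\label{app:upper}
\paragraph{Proof overview.}
Put $D_t:=-\polar(M_t)$, so that $W_t=\sum_{s<t}\eta_sD_s$ and $\norm{W_t}_\op\le S_t$.
We bound the margin deficit
\[
  \Gamma_t:=\gamma S_t-\rho(W_t)\ge0.
\]
We first compare the loss with a sum of exponentials and show that the associated dual gap has size $\eta_t$ in mean square.
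Next, we construct a potential that ignores movement along the face of the unit ball containing $V^\star$.
It bounds $\Gamma_t$ by a weighted sum of products of two small quantities: the dual gap and the distance from $D_t$ to that face.
The error bound \eqref{eq:errorbound} controls this distance by $\Gamma_t$ itself, which closes the estimate.

\subsubsection*{Attention loss and momentum estimates}
\begin{lemma}\label{lem:structure}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold and $T>\bar T$.
There are weights $w_i>0$ such that, with $z_i(W):=w_ie^{-\ip{A_i}W}$ and $Z:=\sum_iz_i$, the following hold.
\begin{enumerate}
  \item[\textup{(i)}] $E(W)=\Psi(z(W))$, where $\Psi$ is smooth near the nonnegative orthant, $\Psi(0)=0$, and $\partial_i\Psi(0)=1$ for all $i$.
  \item[\textup{(ii)}] On $\mathcal S:=\{W:E(W)\le E(0)\}$, we have $cZ\le E\le CZ$ and $\norm{\nabla E}_*\ge cZ$.
\end{enumerate}
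Part \textup{(i)} needs only Assumption \ref{ass:1} and $T\ge1$.
\end{lemma}

\begin{proof}
Let $a_{n,x}$ be the total attention on token $x$ in sample $n$, and write $a_n^\star:=a_{n,x_n^\star}$.
By \eqref{eq:phase1}, $E$ is the average of
\[
  F_n:=\log\sum_{x\in\V}e^{\Delta_Ta_{n,x}}-\Delta_Ta_n^\star-\ell_T^\star.
\]
Put $\kappa:=K\Delta_T/(e^{\Delta_T}+K-1)$ and $w_{(n,x)}:=\kappa c_{n,x}/(Nc_{n,x_n^\star})$.
Then $z_{(n,x)}=(\kappa/N)a_{n,x}/a_n^\star$.
The attention weights are smooth functions of the ratios $a_{n,x}/a_n^\star$.
Where these ratios all vanish, $F_n=0$ and the derivative of $F_n$ in each ratio is $\kappa$.
This proves (i).

Let $\bar s:=N^{-1}\sum_n(1-a_n^\star)$.
We quote three estimates from \citet{wu}.
Their Lemma B.6 states that
\begin{equation}\label{eq:mass}
  \kappa\bar s\le E\le2\Delta_T\bar s\qquad\text{for all $W$ and all $T\ge1$.}
\end{equation}
Their Lemmas B.4 and B.5 give $\min_na_n^\star\ge1/(2K)$ on $\mathcal S$ when $\Delta_T\ge2N(K-1)\log K$.
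Their Lemma B.10(i) gives $\norm{\nabla E}_*\ge cE$ wherever $\min_na_n^\star\ge1/(2K)$.
Since $Z=(\kappa/N)\sum_n(1-a_n^\star)/a_n^\star$, we have $\kappa\bar s\le Z\le2K\kappa\bar s$ on $\mathcal S$, and (ii) follows.
\end{proof}

The rest of Appendix \ref{app:upper} uses only these two properties of the loss.
Define
\[
  \phi:=-\log Z,\qquad p:=z/Z\in\Sigma,\qquad g:=\nabla\phi=A(p),\qquad \eps:=\norm g_*-\gamma\in[0,\sqrt2].
\]
A subscript $t$ denotes evaluation at $W_t$, and we call $\eps_t$ the dual gap.
We have $|\phi-\rho|\le C$.
The second derivative of $\phi$ in a direction $D$ is $-\operatorname{Var}_{i\sim p}\ip{A_i}D$, which lies in $[-2,0]$ if $\norm D_\op\le1$.
Finally, let $\hat g_t:=-M_t/Z_t$, so that $D_t=\polar(\hat g_t)$.

The next lemma is the momentum and descent argument of \citet{zhang}, \citet{fan}, and \citet{wu}.
We include it because we need constants that are uniform over schedules.

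\begin{lemma}\label{lem:tracking}
There are $\bar\eta_T,c_0>0$ such that every admissible schedule with $\eta_0\le\bar\eta_T$ satisfies $W_t\in\mathcal S$ and
\begin{equation}\label{eq:tracking}
  Z_t\le C\omega_t,\qquad\norm{\hat g_t-g_t}_*\le C\zeta_t,\qquad\text{where }\omega_t:=e^{-c_0S_t},\quad\zeta_t:=\eta_t+\omega_t.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $-\nabla E=\sum_iz_i\partial_i\Psi(z)A_i$ is a smooth function of $z$.
Thus, on any set where $Z$ is bounded,
\begin{equation}\label{eq:gradient}
  -\nabla E=Zg+O(Z^2),\qquad\norm{\nabla E(W')-\nabla E(W)}_*\le C\bigl(e^{\sqrt2\norm{W'-W}_\op}-1\bigr)Z(W).
\end{equation}
By Lemma \ref{lem:structure}(ii), this applies to the points within distance one of $\mathcal S$.

Suppose that $W_0,\ldots,W_t\in\mathcal S$.
Admissibility gives $\eta_{t-j}\le(j+1)\eta_t$, and hence
\[
  \norm{W_t-W_{t-r}}_\op\le\min\{S_r,\ r(r+1)\eta_t\}.
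\]
The matrix $\widehat M_t:=M_t/(1-\beta^{t+1})$ is a convex combination of the gradients $\nabla E(W_{t-r})$, with weights at most $\beta^r$.
Therefore
\begin{equation}\label{eq:momentum}
  \norm{\widehat M_t-\nabla E(W_t)}_*\le C\eta_tZ_t\sum_{r\ge1}r(r+1)\beta^re^{\sqrt2S_r}\le C\eta_tZ_t,
\end{equation}
provided that $\beta e^{\sqrt2\bar\eta_T}\le(1+\beta)/2$.
It follows that $\ip{-\nabla E(W_t)}{D_t}\ge\norm{\nabla E(W_t)}_*-C\eta_tZ_t$.
Integrating along the step and using \eqref{eq:gradient}, we get
\[
  E(W_{t+1})\le E(W_t)-\eta_t\norm{\nabla E(W_t)}_*+C\eta_t^2Z_t\le(1-c_0\eta_t)E(W_t)
\]
for suitable $c_0>0$ and small $\bar\eta_T$.
By induction, $W_t\in\mathcal S$ and $Z_t\le C\omega_t$ for all $t$.
Equations \eqref{eq:gradient} and \eqref{eq:momentum} also give
\begin{equation}\label{eq:pretracking}
  \norm{\hat g_t-g_t}_*\le C(\eta_t+Z_t+\beta^{t+1}).
\end{equation}
Decrease $c_0$ so that $\beta\le e^{-c_0}$.
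Then $\beta^{t+1}\le\omega_t$, because $S_t\le t$.
\end{proof}

Comparison with an integral gives $\sum_s\eta_s\omega_s\le C$.
Together with admissibility, this yields
\begin{equation}\label{eq:sums}
  \sum_{s<t}\eta_s\zeta_s\le C(1+Q_t),\qquad\sum_{s<t}\eta_s\zeta_s^2\le C(1+R_t),\qquad\eta_s\zeta_s\le C\eta_{s+1}\zeta_{s+1}.
\end{equation}
Taylor's theorem and \eqref{eq:tracking} give
\begin{equation}\label{eq:ascent}
  \phi_{s+1}-\phi_s\ge\eta_s\bigl(\norm{g_s}_*-2\norm{\hat g_s-g_s}_*-\eta_s\bigr)\ge\eta_s(\gamma+\eps_s-C\zeta_s).
\end{equation}
Summing and using $|\phi-\rho|\le C$, we obtain
\begin{equation}\label{eq:first}
  \Gamma_t+\sum_{s<t}\eta_s\eps_s\le C+C\sum_{s<t}\eta_s\zeta_s\le C(1+Q_t).
\end{equation}
The bound on $\Gamma_t$ in \eqref{eq:first} is the one behind the earlier rates.
We will use the bound on the dual gaps.

\subsubsection*{Second moment of the dual gap}
\begin{lemma}\label{lem:second}
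For all $0\le k<t$,
\begin{equation}\label{eq:second}
  \sum_{s=k}^{t-1}\eta_s(\eps_s-\eps_k)_+^2\le C\sum_{s=k}^{t-1}\eta_s\zeta_s^2,\qquad\qquad\sum_{s<t}\eta_s\eps_s^2\le C(1+R_t).
\end{equation}
\end{lemma}

\begin{proof}
For $a<b$, concavity gives
\[
  \phi_{b+1}-\phi_a\le\ip{g_a}{W_{b+1}-W_a}\le(\gamma+\eps_a)\sum_{s=a}^b\eta_s.
\]
Comparing with \eqref{eq:ascent} and using the last inequality in \eqref{eq:sums}, we get
\begin{equation}\label{eq:excursion}
  \sum_{s=a+1}^b\eta_s(\eps_s-\eps_a)\le C\sum_{s=a+1}^b\eta_s\zeta_s.
\end{equation}
Fix $\lambda\ge\eps_k$.
Each maximal interval of integers in $\{k\le s<t:\eps_s>\lambda\}$ has the form $[a+1,b]$ with $a\ge k$ and $\eps_a\le\lambda$.
Adding \eqref{eq:excursion} over these intervals gives
\begin{equation}\label{eq:level}
  \sum_{s=k}^{t-1}\eta_s(\eps_s-\lambda)_+\le C\sum_{s=k}^{t-1}\eta_s\zeta_s\mathbf 1\{\eps_s>\lambda\}.
\end{equation}
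Integration over $\lambda\ge\eps_k$ yields
\[
  \frac12\sum_{s=k}^{t-1}\eta_s(\eps_s-\eps_k)_+^2\le C\sum_{s=k}^{t-1}\eta_s\zeta_s(\eps_s-\eps_k)_+,
\]
and the Cauchy--Schwarz inequality proves the first claim.

Now take $k=0$ and any $\lambda\ge0$.
There may be one additional interval, of the form $[0,b]$, and we apply the first inequality in \eqref{eq:first} to it.
Hence \eqref{eq:level} holds with an extra constant on the right.
Integration over $\lambda\in[0,\sqrt2]$ gives $\sum_{s<t}\eta_s\eps_s^2\le C+C\sum_{s<t}\eta_s\zeta_s\eps_s$.
Young's inequality and \eqref{eq:sums} prove the second claim.
\end{proof}

\subsubsection*{Projected potential and margin convergence}
Fix $V^\star$ and $J$ as in \eqref{eq:errorbound}, and put $\Pi:=\Pi_J$.
Then $V^\star=J+\Pi V^\star$ and $\chi:=1-\norm{\Pi V^\star}_\op>0$.
For any $p\in\Sigma$, the matrix $V^\star+\chi\polar(\Pi A(p))$ lies in the unit ball.
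Pairing it with $A(p)$ gives
\begin{equation}\label{eq:sharp}
  \chi\norm{\Pi A(p)}_*\le\norm{A(p)}_*-\gamma.
\end{equation}
In particular, the polytope
\[
  \mathcal P:=\{\pi\in\Sigma:\Pi A(\pi)=0\}
\]
contains every minimizer in \eqref{eq:duality} and is nonempty.
The constants in the next lemma do not deteriorate when coordinates of $p$ approach zero.

\begin{lemma}\label{lem:projection}
Let $p\in\Sigma$ have positive coordinates, let $\eps:=\norm{A(p)}_*-\gamma$, and let $\tilde p$ minimize $\KL(\cdot\Vert p)$ over $\mathcal P$.
Then $\norm{\tilde p-p}_1\le C\eps$.
There is also $\eps_\circ>0$, independent of $p$, such that $\KL(\tilde p\Vert p)\le C$ whenever $\eps\le\eps_\circ$.
\end{lemma}

\begin{proof}
Put $v:=\tilde p-p$, and consider the closed cone
\[
  \mathcal C:=\Bigl\{u\in\R^{\I}:\ \sum_iu_i=0,\quad u_iv_i\ge0\text{ for all }i,\quad u_i=0\text{ if }v_i=0\Bigr\}.
\]
Suppose that some nonzero $u\in\mathcal C$ has $\Pi A(u)=0$.
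For small $\lambda>0$, each coordinate of $\tilde p-\lambda u$ lies between those of $\tilde p$ and $p$, so this vector belongs to $\mathcal P$.
In the expression
\[
  \KL(\pi\Vert p)=\sum_i\bigl(\pi_i\log(\pi_i/p_i)-\pi_i+p_i\bigr),
\]
the $i$-th term strictly decreases as $\pi_i$ moves toward $p_i$.
This contradicts the minimality of $\tilde p$.
By compactness, $\norm u_1\le C\norm{\Pi A(u)}_*$ on $\mathcal C$.
The cone depends only on the signs of $v$, so one constant works for all $p$.
Taking $u=v$ and using \eqref{eq:sharp} proves the first claim.

Let $\mathcal P$ have $m$ vertices, and let $b$ be the smallest positive coordinate of any vertex.
Since $\tilde p$ is a convex combination of the vertices, some vertex $\pi$ satisfies $\pi\le m\tilde p$ coordinatewise.
Choose $\eps_\circ$ so that $\eps\le\eps_\circ$ implies $\norm v_1\le b/(2m)$.
Then $p_i\ge b/(2m)$ on the support of $\pi$, and $\KL(\tilde p\Vert p)\le\KL(\pi\Vert p)\le\log(2m/b)$.
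\end{proof}

The deviation of the update direction from the face containing $V^\star$ is
\[
  H_s:=D_s-J-\Pi D_s,\qquad\xi_s:=\norm{H_s}_F\le C.
\]

\begin{lemma}\label{lem:deficit}
If $\bar\eta_T$ is small enough, then for all $t\ge1$,
\begin{align}
  &\Gamma_t\le C+C\sum_{s<t}\eta_s(\eps_s+\zeta_s)\xi_s,\label{eq:deficit}\\
  &\sum_{s<t}\eta_s\xi_s^2\le CS_t(\Gamma_t/S_t)^\vartheta.\label{eq:transverse}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:face},
\[
  \sum_{s<t}\eta_s\xi_s^2\le4\sum_{s<t}\eta_s\ip J{J-D_s}=4S_t\ip J{J-W_t/S_t}.
\]
Applying \eqref{eq:errorbound} to $V=W_t/S_t$ proves \eqref{eq:transverse}.

For \eqref{eq:deficit}, define the potential
\[
  \Phi(W):=\min_{\pi\in\mathcal P}\Bigl\{\ip{A(\pi)}W+\sum_i\pi_i\log\frac{\pi_i}{w_i}\Bigr\}=\phi(W)+\min_{\pi\in\mathcal P}\KL(\pi\Vert p(W)).
\]
The equality follows from $\log p_i=\log w_i-\ip{A_i}W+\phi$.
The minimizer at $W_s$ is $\tilde p_s$.
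By Pinsker's inequality, the objective is $1$-strongly convex in the $\ell_1$ norm.
Its value at $\pi\in\mathcal P$ and $W_s$ is therefore at least $\Phi(W_s)+\frac12\norm{\pi-\tilde p_s}_1^2$, and
\begin{equation}\label{eq:potential}
  \Phi(W_{s+1})-\Phi(W_s)\ge\min_{\pi\in\mathcal P}\Bigl\{\eta_s\ip{A(\pi)}{D_s}+\frac12\norm{\pi-\tilde p_s}_1^2\Bigr\}.
\end{equation}

Fix $\pi\in\mathcal P$.
Since $D_s=V^\star+\Pi(D_s-V^\star)+H_s$ and $\Pi A(\pi)=0$, we have
\[
  \ip{A(\pi)}{D_s}=\ip{A(\pi)}{V^\star}+\ip{A(\pi)}{H_s}\ge\gamma+\ip{A(\pi)}{H_s}.
\]
The direction $D_s$ maximizes $\ip{\hat g_s}\cdot$ over the unit ball, and this ball contains $J+\Pi D_s$.
Thus $\ip{\hat g_s}{H_s}\ge0$.
Lemmas \ref{lem:tracking} and \ref{lem:projection} now give
\[
  \ip{A(\pi)}{H_s}\ge\ip{A(\pi)-\hat g_s}{H_s}\ge-\bigl(\sqrt2\norm{\pi-\tilde p_s}_1+C\eps_s+C\zeta_s\bigr)\xi_s.
\]
Insert these bounds into \eqref{eq:potential} and minimize over $\norm{\pi-\tilde p_s}_1$:
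\begin{equation}\label{eq:potentialstep}
  \Phi(W_{s+1})-\Phi(W_s)\ge\gamma\eta_s-C\eta_s(\eps_s+\zeta_s)\xi_s-\eta_s^2\xi_s^2.
\end{equation}
The last term can be absorbed into the preceding one, because $\eta_s\xi_s\le C\zeta_s$.

It remains to pass from $\Phi$ to $\phi$.
Let $k$ be the largest index in $[0,t]$ with $\eps_k\le\eps_\circ$, or let $k=0$ if there is none.
In both cases $\Phi(W_k)-\phi_k\le C$, by Lemma \ref{lem:projection} or because $W_0=0$.
Summing \eqref{eq:potentialstep} shows that $\gamma S_k-\phi_k$ is bounded by the right side of \eqref{eq:deficit}.
Since $\eps_s>\eps_\circ$ for $k<s<t$, inequality \eqref{eq:ascent} and $\sum_s\eta_s\omega_s\le C$ give
\begin{equation}\label{eq:tail}
  (\gamma S_t-\phi_t)-(\gamma S_k-\phi_k)\le C+\sum_{k<s<t}\eta_s(C\eta_s-\eps_\circ)_+.
\end{equation}
The last sum is zero if $\bar\eta_T$ is small.
As $|\phi_t-\rho(W_t)|\le C$, this proves \eqref{eq:deficit}.
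\end{proof}

Both theorems reduce to bounds on $\Gamma_t$.
Indeed, Lemma \ref{lem:structure}(ii) and $|\phi-\rho|\le C$ give the first statement in
\begin{equation}\label{eq:convert}
  ce^{-\gamma S_t+\Gamma_t}\le E(W_t)\le Ce^{-\gamma S_t+\Gamma_t},\qquad\gap_t\le C\,\Gamma_t/S_t\quad(W_t\ne0).
\end{equation}
For the second, if $\Gamma_t<\gamma S_t$, then $\rho(W_t)>0$, so $W_t\ne0$ and $\gap_t\le\gamma-\rho(W_t)/S_t=\Gamma_t/S_t$.
Otherwise, use $\gap_t\le\gamma+\sqrt2$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
In this proof, constants may also depend on $\alpha$ and $\eta_0$.
We have $S_t=\Theta(t^{1-\alpha})$, and hence $\zeta_t\le C\eta_t$.
Let $n=2^i\ge4$.
Since $\sum_{n/4\le s<n/2}\eta_s\ge cS_n$, inequality \eqref{eq:first} provides $k\in[n/4,n/2)$ with $\eps_k\le C(1+Q_n)/S_n$.
For $s\ge n/4$, we also have $\zeta_s\le C\eta_n\le CQ_n/S_n$.
The first bound in \eqref{eq:second} therefore gives
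\[
  \sum_{n/2\le s<n}\eta_s(\eps_s+\zeta_s)^2\le C(1+Q_n)^2/S_n.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:transverse},
\begin{equation}\label{eq:dyadic}
  \sum_{n/2\le s<n}\eta_s(\eps_s+\zeta_s)\xi_s\le C(1+Q_n)(\Gamma_n/S_n)^{\vartheta/2}.
\end{equation}
Let $Y_j:=1+\sum_{s<2^j}\eta_s(\eps_s+\zeta_s)\xi_s$.
By \eqref{eq:deficit}, $\Gamma_t\le CY_j$ for all $t\le2^j$.
Sum \eqref{eq:dyadic} over $2\le i\le j$ and divide by $Y_j^{\vartheta/2}\ge1$:
\[
  Y_j^{1-\vartheta/2}\le C+C\sum_{i=2}^j(1+Q_{2^i})S_{2^i}^{-\vartheta/2}.
\]
If $\alpha\ge1/2$, then $Q_{2^i}=O(i)$ and the sum is bounded.
If $\alpha<1/2$, its $i$-th term is $O(2^{ib})$, where
\[
  b:=1-2\alpha-\frac{(1-\alpha)\vartheta}2=\frac{4-\vartheta}2(\alpha_\vartheta-\alpha).
\]
Taking $j=\lceil\log_2t\rceil$, we conclude that
\[
  \Gamma_t=\begin{cases}
    O(1),&\alpha>\alpha_\vartheta,\\
    O\bigl((\log t)^{2/(2-\vartheta)}\bigr),&\alpha=\alpha_\vartheta,\\
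    O\bigl(t^{2b/(2-\vartheta)}\bigr),&\alpha<\alpha_\vartheta.
  \end{cases}
\]
Since $1-\alpha_\vartheta=2/(4-\vartheta)$ and $2b/(2-\vartheta)=1-\alpha-2\alpha/(2-\vartheta)$, the theorem follows from \eqref{eq:convert}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cubic}]
For $\vartheta=1$, inequality \eqref{eq:transverse} reads $\sum_{s<t}\eta_s\xi_s^2\le C\Gamma_t$.
By \eqref{eq:sums} and \eqref{eq:second}, $\sum_{s<t}\eta_s(\eps_s+\zeta_s)^2\le C(1+R_t)$.
The Cauchy--Schwarz inequality in \eqref{eq:deficit} gives
\[
  \Gamma_t\le C+C\sqrt{(1+R_t)\Gamma_t}.
\]
Thus $\Gamma_t\le C(1+R_t)$, and \eqref{eq:convert} completes the proof.
\end{proof}

\subsection{Lower bound: proof of Theorem \ref{thm:lower}}
\paragraph{Proof overview.}
The relevant $2\times2$ block of the optimal matrix has singular values $1$ and $\nu$, with $\nu$ irrational.
A polar factor has singular values in $\{0,1\}$, so Muon can produce $\nu$ only by oscillating.
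We show that this oscillation repeatedly turns the leading singular pair by an angle at least of order $\eta_t$.
Each such step loses margin at least of order $\eta_t^3$.

\subsubsection*{The margin problem}
The dataset is closed under prefixes.
The correct tokens in \eqref{eq:dataset} are $x_2,x_3,x_5,x_1,x_2$, in the order listed, so Assumptions \ref{ass:1} and \ref{ass:2} hold.
The distinct constraint matrices are
\begin{gather*}
  B_1:=(x_1-x_3)x_3^\top,\qquad B_2:=(x_3-x_2)x_3^\top,\qquad B_1+B_2,\\
  B_3:=(x_2-x_1)x_2^\top,\qquad B_4:=(x_2-x_3)x_2^\top,\qquad B_5:=(x_5-x_4)x_5^\top.
\end{gather*}
The matrix $U:=(x_1-x_2)x_3^\top+\frac13(2x_2-x_1-x_3)x_2^\top$ satisfies $\ip{B_i}U=1$ for $i\le4$.
Let $\tau:=(\sqrt{13}-2)/3\approx0.5352$, so that $3\tau^2+4\tau=3$.
The vectors $b_1:=x_3-\tau x_2$ and $b_2:=\tau x_3+x_2$ are eigenvectors of $U^\top U$, with eigenvalues $\lambda_1:=(4+\sqrt{13})/3$ and $\lambda_2:=(4-\sqrt{13})/3$.
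Let $v_j$ and $u_j$ be the unit vectors in the directions of $b_j$ and $Ub_j$, respectively.
Put
\[
  \nu:=\sqrt{\lambda_2/\lambda_1}\approx0.2277,\qquad V^\star:=\lambda_1^{-1/2}U+\tfrac12B_5=u_1v_1^\top+\nu u_2v_2^\top+\tfrac12B_5.
\]
The number $\nu$ is irrational, since $\nu^2=(29-8\sqrt{13})/3$.
The nonzero singular values of $V^\star$ are $1,\nu,1/\sqrt2$, its unit part is $J=u_1v_1^\top$, and $\rho(V^\star)=\lambda_1^{-1/2}<1$.
Direct expansion gives
\[
  3(Ub_1)b_1^\top=(3+\tau)B_1+(3+2\tau)B_2+\tau(3+\tau)B_3+\tau^2B_4.
\]
Let $p_1^\star,\ldots,p_4^\star$ be these four coefficients divided by their sum.
Then $\sum_ip_i^\star B_i$ is a positive multiple of $J$, and its nuclear norm equals its inner product with $V^\star$, which is $\lambda_1^{-1/2}$.
By \eqref{eq:duality}, $V^\star$ is optimal, $\gamma=\lambda_1^{-1/2}$, and
\begin{equation}\label{eq:dualsolution}
  \sum_{i=1}^4p_i^\star B_i=\gamma J.
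\end{equation}
Assumption \ref{ass:3} and strict complementarity follow.

Any minimizer $p$ in \eqref{eq:duality} satisfies $\ip{A(p)}{V^\star}=\norm{A(p)}_*=\gamma$.
It therefore gives no weight to $B_1+B_2$ or $B_5$, and $A(p)=\gamma J$.
Since $B_1,\ldots,B_4$ are linearly independent, it gives total weight $p_i^\star$ to $B_i$ for each $i\le4$.

For a matrix $H$, write $H_{jk}:=u_j^\top Hv_k$ and $\off(H):=(H_{12},H_{21})$.
For $\sigma\in\{-1,0,1\}$, let $\ell_\sigma(H):=H_{12}-\sigma H_{21}$.
We also regard $\ell_\sigma$ as a linear function of $\off(H)$.

\begin{lemma}\label{lem:nonzero}
Let $\Lambda:=\sum_{i=1}^4p_i^\star(B_i)_{22}B_i$.
Then $\ell_\sigma(\Lambda)\ne0$ and $\ell_\sigma(\nabla E(0))\ne0$ for every $\sigma\in\{-1,0,1\}$.
\end{lemma}

\begin{proof}
Put $[H]_{jk}:=(Ub_j)^\top Hb_k$.
Then $\ell_\sigma(H)$ is a fixed positive multiple of $\nu[H]_{12}-\sigma[H]_{21}$.
We have $[B_5]=0$ and
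\begin{gather*}
  [B_1]=\binom1\tau(1,\tau),\qquad[B_2]=\binom{1+\tau}{\tau-1}(1,\tau),\\
  [B_3]=\binom{2+\tau}{2\tau-1}(\tau,-1),\qquad[B_4]=\binom{1+\tau}{\tau-1}(\tau,-1).
\end{gather*}
Using $3\tau^2+4\tau=3$, we find that $\Lambda$ is a positive multiple of $\Lambda':=(3+\tau)(B_1-B_2)+(1-\tau)(B_4-B_3)$.
The first claim follows from
\[
  \nu[\Lambda']_{12}=\nu\bigl(1-\tau-(3+\tau)\tau^2\bigr)\in(-0.13,-0.12),\qquad[\Lambda']_{21}=3+\tau-(1-\tau)\tau^2\in(3.4,3.5).
\]

Let $P_{n,x}$ be the predicted probability of label $h(x)$ in sample $n$, and put $\theta_{n,x}:=\Delta_T(1+P_{n,x}-P_{n,x_n^\star})>0$.
The chain rule gives
\begin{equation}\label{eq:chain}
  -N\nabla E=\sum_{(n,x)\in\I}a_{n,x}\Bigl(\theta_{n,x}-\sum_{x':(n,x')\in\I}a_{n,x'}\theta_{n,x'}\Bigr)A_{(n,x)}.
\end{equation}
At $W=0$, all incorrect tokens within a context have the same attention weight, so the coefficient in \eqref{eq:chain} is $a_{n,x}a_n^\star\theta_{n,x}$.
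Thus
\[
  -\frac{36N}{\Delta_T}\nabla E(0)=G+9B_5+\frac92\epsilon(B_3+B_4),\qquad G:=8B_1+13B_2+9B_3.
\]
Here $\epsilon=\theta_{n,x}/\Delta_T$ for the context of length four.
Since $\Delta_T\ge80\log5$, we have $0<\epsilon\le5e^{-\Delta_T/4}\le5^{-19}$.
The second claim now follows from
\[
  \nu[G]_{12}=\nu(13\tau^2+12\tau-18)\in(-1.8,-1.7),\qquad[G]_{21}=18\tau^2+12\tau-13\in(-1.5,-1.4).\qedhere
\]
\end{proof}

\subsubsection*{Oscillation and margin loss}
The row and column spaces of $B_5$ are orthogonal to those of $B_1,\ldots,B_4$.
By \eqref{eq:chain}, the coefficient of $B_5$ in $-\nabla E$ is always positive.
Hence $D_t$ is the sum of $B_5/\sqrt2$ and a partial isometry in the $2\times2$ block spanned by the matrices $u_jv_k^\top$.
In particular, $\norm{W_t}_\op=S_t$.
Define $\delta_t\ge0$ by $\delta_t^2:=1-(D_t)_{11}$.
Equation \eqref{eq:dualsolution} gives $\rho(W_t)\le\gamma\ip J{W_t}$, and so
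\begin{equation}\label{eq:loweridentity}
  \gap_t=\frac{\Gamma_t}{S_t}\ge\frac{\gamma\,\Xi_t}{S_t},\qquad\Xi_t:=\sum_{s<t}\eta_s\delta_s^2.
\end{equation}

Let $\sigma_t\in\{-1,0,1\}$ be the determinant of the $2\times2$ block of $D_t$.
This block is a rotation, a reflection, a product of two unit vectors, or zero.
In each case it equals $\operatorname{diag}(1,\sigma_t)+O(\delta_t)$.
The matrix $D_t^\top M_t$ is symmetric, and comparing its two off-diagonal entries in the basis $v_1,v_2$ gives
\begin{equation}\label{eq:symmetry}
  |\ell_{\sigma_t}(M_t)|\le C\delta_t\norm{M_t}_*,\qquad\text{and hence}\qquad|\ell_{\sigma_t}(\hat g_t)|\le C\delta_t.
\end{equation}

\begin{lemma}\label{lem:oscillation}
Let $\bar\eta_T$ be as in Lemma \ref{lem:tracking}.
There is an integer $m\ge1$ such that, for every admissible schedule with $\eta_0\le\min\{\bar\eta_T,1/m\}$ and every $t\ge m$ with $\eps_t\le1/m$,
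\[
  \eta_t\le m\Bigl(\omega_t+\sum_{|j|\le m}\delta_{t+j}\Bigr).
\]
\end{lemma}

\begin{proof}
Suppose not.
For each $m$, choose a schedule and a time $t=t(m)$ that violate the claim, and write $\eta:=\eta_t$.
All limits below are taken as $m\to\infty$ with $j\in\mathbb Z$ fixed.
We have $t\to\infty$, $\eta\to0$, and $\eps_t\to0$.
Admissibility and \eqref{eq:tracking} give
\[
  \eta_{t+j}/\eta\to1,\qquad\delta_{t+j}+\omega_{t+j}+Z_{t+j}=o(\eta),\qquad W_{t+j}-W_t\to0.
\]
Every limit point of $p_{t+j}$ is thus a minimizer in \eqref{eq:duality}.
It follows that $g_{t+j}\to\gamma J$, and that the total weight of $B_i$ under $p_{t+j}$ tends to $p_i^\star$ for $i\le4$.

Let $\mu_s:=\off(\hat g_s)$.
By \eqref{eq:tracking} and the Lipschitz continuity of $g$, we have $\mu_{t+j}\to0$ and $\norm{\mu_{s+1}-\mu_s}_2\le C\zeta_s$.
Pass to a diagonal subsequence along which, for every $j\in\mathbb Z$, the sign $\sigma_{t+j}$ is eventually equal to a constant $\bar\sigma_j$ and the limit
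\[
  d_j:=\lim\frac{\mu_{t+j+1}-\mu_{t+j}}\eta
\]
exists.
These limits are bounded uniformly in $j$.

We derive a recursion for $d_j$.
For $i\le4$, we have $\ip{B_i}{D_{t+j}}\to\gamma+(\bar\sigma_j-\nu)(B_i)_{22}$.
Also, $\sum_ip_i^\star(B_i)_{22}=0$ by \eqref{eq:dualsolution}.
The derivative of $g$ in direction $D$ is $-\operatorname{Cov}_{i\sim p}(A_i,\ip{A_i}D)$, and the second derivatives of $g$ are bounded.
Therefore
\[
  \frac{g_{t+j+1}-g_{t+j}}\eta\longrightarrow-(\bar\sigma_j-\nu)\Lambda.
\]
By \eqref{eq:muon} and \eqref{eq:gradient},
\[
  \hat g_s=\beta\frac{Z_{s-1}}{Z_s}\hat g_{s-1}+(1-\beta)g_s+O(Z_s).
\]
For $s=t+j$, we have $Z_{s-1}/Z_s=1+O(\eta)$ and $\mu_{s-1}\to0$, so
\[
  \mu_s=\beta\mu_{s-1}+(1-\beta)\off(g_s)+o(\eta).
\]
Subtracting consecutive equations and dividing by $\eta$ gives
\begin{equation}\label{eq:limit}
  d_j=\beta d_{j-1}-(1-\beta)(\bar\sigma_j-\nu)\off(\Lambda)\qquad(j\in\mathbb Z).
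\end{equation}
Iterate this identity backward.
Since $(d_j)$ is bounded and $\beta<1$, every $d_j$ is a multiple of $\off(\Lambda)$.

Suppose that $a<b$ and $\bar\sigma_a=\bar\sigma_b=\sigma$.
By \eqref{eq:symmetry}, $\ell_\sigma(\mu_{t+b}-\mu_{t+a})=o(\eta)$, so $\ell_\sigma$ vanishes on $\sum_{j=a}^{b-1}d_j$.
This sum is a multiple of $\off(\Lambda)$, and Lemma \ref{lem:nonzero} shows that it is zero.

By the pigeonhole principle, there are $a<b$ with $(\bar\sigma_{a-1},\bar\sigma_a)=(\bar\sigma_{b-1},\bar\sigma_b)$.
Then both $\sum_{j=a}^{b-1}d_j$ and $\sum_{j=a}^{b-1}d_{j-1}$ vanish.
Summing \eqref{eq:limit} gives $\sum_{j=a}^{b-1}\bar\sigma_j=(b-a)\nu$, which is impossible because $\nu$ is irrational.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $m$ from Lemma \ref{lem:oscillation}, and decrease $\bar\eta_T$ to at most $1/m$.
We split the sum $R_t$ into three parts.
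The indices with $s<m$ or $s\ge t-m$ contribute at most $2m$.
By \eqref{eq:second}, the indices with $\eps_s>1/m$ contribute at most
\[
  m^2\eta_0^2\sum_{s<t}\eta_s\eps_s^2\le Cm^2\eta_0^2(1+R_t)\le\tfrac12(1+R_t),
\]
after a further decrease of $\bar\eta_T$.
For each remaining index, Lemma \ref{lem:oscillation} and $\eta_s\le(m+1)\eta_{s+j}$ for $|j|\le m$ give
\[
  \eta_s^3\le C\eta_s\omega_s^2+C\sum_{|j|\le m}\eta_{s+j}\delta_{s+j}^2.
\]
These indices contribute at most $C(1+\Xi_t)$.
Altogether,
\begin{equation}\label{eq:Rbound}
  R_t\le C(1+\Xi_t).
\end{equation}

The first iterations supply the constant term.
The matrix $\widehat M_s$ is a convex combination of gradients at points of norm at most $S_s$, so $\widehat M_s=\nabla E(0)+O(S_s)$ when $S_s\le1$.
By Lemma \ref{lem:nonzero} and \eqref{eq:symmetry}, there is $c_1>0$ such that $\delta_s\ge c_1$ whenever $S_s\le c_1$.
Hence $\Xi_t\ge c_1^2\min\{c_1,S_t\}$.

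If $S_t<1$, this and \eqref{eq:loweridentity} give $\gap_t\ge c$.
If $S_t\ge1$, then $\Xi_t\ge c$, and \eqref{eq:Rbound} gives $\Xi_t\ge c(1+R_t)$.
This proves the first inequality of the theorem.
Finally, H\"older's inequality gives $R_t\ge S_t^3/t^2$, so
\[
  \frac{1+R_t}{S_t}\ge\frac1{S_t}+\frac{S_t^2}{t^2}\ge t^{-2/3}.\qedhere
\]
\end{proof}

\section{Convergence for Arbitrary Runs and Linear Classifiers}
\begin{proof}[Proof of Corollary \ref{cor:any}]
Here constants may depend on the run.
By \eqref{eq:mass}, $E(W_t)\to0$ implies $a_n^\star\to1$ for every $n$, and hence $Z_t\to0$.
Lemma \ref{lem:structure}(i) then gives $E(W_t)/Z_t\to1$.
Both quantities are positive, so they are comparable along the whole run.

Since $Z_t$ is bounded, \eqref{eq:gradient} applies to the iterates.
The series in \eqref{eq:momentum} converges for every $\eta_0$, because $S_r=o(r)$.
Thus \eqref{eq:pretracking} holds, and its right side tends to zero.
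The first inequality in \eqref{eq:ascent} now gives $\phi_{t+1}-\phi_t\ge\gamma\eta_t/2$ for large $t$.
Consequently $Z_t+\beta^{t+1}\le Ce^{-\gamma S_t/2}$, and \eqref{eq:tracking} holds with $c_0=\gamma/2$.

After Lemma \ref{lem:tracking}, the upper bound proofs use smallness of the step sizes, beyond boundedness, only in \eqref{eq:tail}.
The sum there is bounded independently of $k$ and $t$, since $\eta_s\to0$.
Both proofs therefore apply.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
Take $w_i=1/N$ and
\[
  \Psi(z):=\frac1N\sum_n\log\Bigl(1+N\sum_{y\ne y_n}z_{(n,y)}\Bigr).
\]
Then Lemma \ref{lem:structure}(i) holds.
On $\mathcal S$, the vector $z$ is bounded, so $cZ\le E\le Z$ and $\partial_i\Psi(z)\ge c$.
By \eqref{eq:duality},
\[
  \norm{\nabla E}_*\ge\gamma\sum_iz_i\partial_i\Psi(z)\ge cZ,
\]
which gives Lemma \ref{lem:structure}(ii).
Moreover, $E\to0$ implies $Z\to0$, we have $\norm{A_i}_*\le\sqrt2$, and the columns of the $A_i$ lie in the space $\mathbf 1^\perp$ of dimension $K-1$.
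These are the only properties of the model used in the proofs of Lemma \ref{lem:exponent}, Theorems \ref{thm:general} and \ref{thm:cubic}, and Corollary \ref{cor:any}.
\end{proof}

\end{document}
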